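\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Convex bodies with independent canonical coordinates in every order: the smooth strictly convex and the unconditional cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The canonical coordinates of a point of a convex body give the relative position of each coordinate in the range left by the previous ones. Barthe, Gamboa, Lozada-Chang and Rouault observed that they are independent for the uniform distribution on an $\ell_p$ ball, and for distributions of Dirichlet type. We prove a converse in which neither the body nor the distribution is prescribed. Let $K\subset\R^N$, $N\ge4$, be a smooth and strictly convex body carrying an almost everywhere positive density. The canonical coordinates are independent for every ordering of the axes if, and only if, up to translation, $K=\{\Phi<1\}$, where $\Phi$ is a positive definite quadratic form in some variables plus a sum of power functions of the others, and the density is a power of $1-\Phi$ times power functions of the latter variables. This fails for $N=3$. For the uniform distribution on an unconditional body we obtain the complete list with no regularity assumption. In particular, for $N\ge3$, the dilates of the $\ell_p$ balls, $1\le p\le\infty$, are the only $1$-symmetric convex bodies whose uniform distribution has independent canonical coordinates.
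\end{abstract}

\section{Introduction}

This work originates in a property shared by two very different families of convex bodies. The first one consists of the moment spaces, that is, the convex hulls of the curves $\{(t,t^2,\dots,t^N):0\le t\le1\}$. Following Skibinsky \cite{Ski}, one may describe a point of such a set by the relative position of each moment in the range allowed by the previous ones. Chang, Kemperman and Studden \cite{CKS} proved that these parameters are independent under the uniform distribution, and deduced a central limit theorem for random moments. The second family consists of the unit balls $\mathbb{B}_{N,p}$ of $\ell_p^N$. Barthe, Gamboa, Lozada-Chang and Rouault \cite{BGLR} pointed out that the same change of variables, which is a Knothe map \cite{Kno}, is defined on any convex body. They found, to their surprise, that on $\mathbb{B}_{N,p}$ it again produces independent variables, for the uniform distribution and for a family of generalized Dirichlet distributions. Their limit theorems for these distributions rest on this fact. They also singled out a subfamily which is stable under permutations of the coordinates. For its members, independence holds whatever the order in which the coordinates are revealed.

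Our aim is to find out which bodies and which distributions behave in this way. For one fixed order there is no rigidity, since every body of revolution around the first axis is an example. We will see that the situation is quite different when all orders are allowed. Among smooth and strictly convex bodies of dimension at least four, and almost everywhere positive densities, the only examples are obtained by combining an ellipsoid with the construction of \cite{BGLR} (Theorem \ref{main}). No symmetry is assumed, and the density is merely measurable. In dimension three there are further examples, bounded by cubic surfaces. For the uniform distribution on an unconditional body we need no regularity and no restriction on the dimension (Theorem \ref{uncond}). We do not classify the smooth strictly convex examples of dimension three, nor the examples which satisfy neither set of assumptions.

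When the body is a simplex given in advance, the question is classical. Independence is then the neutrality of Connor and Mosimann \cite{CM}, and it characterizes the Dirichlet distribution, by results of Darroch and Ratcliff \cite{DR} and Fabius \cite{Fab} (see \cite{JM,BW} for refinements). An analogue for prescribed domains attached to decomposable graphs is proved in \cite{KWZ}. Here the body is the main unknown. In the plane, we meet the functional equation of the distributions whose conditionals form location-scale families. It goes back to Narumi \cite{Nar}, and it has been solved for various given location and scale functions \cite{ACS,LM}. For twice differentiable data it leads to a differential equation, used in causal inference \cite{Imm}. In our setting these functions are unknown and only $C^1$, and the density may be singular, so we argue differently. Finally, Theorem \ref{uncond} is in the spirit of Bohnenblust's characterization of $\ell_p$ norms \cite{Boh}, with a probabilistic hypothesis.

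The proof of Theorem \ref{main} has three steps. Near an extreme point of a planar body the chords are very short, but each of them carries the whole law of a canonical coordinate. A blow-up at this point therefore identifies that law. Next, in higher dimension, a count of zeros removes almost all the interactions between the variables. This step says nothing on the uniform distribution itself, only on its marginals. The last step recovers the body from these marginals, which is a problem of geometric tomography.

Section \ref{s2} contains the definitions and the statements. Section \ref{s3} is devoted to the plane, and Section \ref{s4} to the end of the proof of Theorem \ref{main}. Unconditional bodies are treated in Section \ref{s5}.

\section{Canonical coordinates and Dirichlet distributions}\label{s2}

\subsection{Canonical coordinates on a convex body}

A convex body is a nonempty bounded \emph{open} convex set $K\subset\R^N$. We call it \emph{regular} if it is smooth (there is only one supporting hyperplane at each boundary point) and strictly convex (its boundary contains no segment). In this case $\partial K$ is $C^1$, the Gauss map is a homeomorphism, and the projections and nonempty sections of $K$ are regular.

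For $S\subset\{1,\dots,N\}$ we write $x_S=(x_j)_{j\in S}$ and $K_S=\{x_S:x\in K\}$. The subscripts $-i$ and $-ij$ stand for the complements of $\{i\}$ and $\{i,j\}$. An \emph{$i$-chord} is a nonempty intersection of $K$ with a line parallel to $e_i$. It is given by $\phi_i^-(x_{-i})<x_i<\phi_i^+(x_{-i})$, and we set
\[
\ell_i=\phi_i^+-\phi_i^-,\qquad u_i(x)=\frac{x_i-\phi_i^-(x_{-i})}{\ell_i(x_{-i})}\in(0,1).
\]
If $K$ is regular, then $\phi_i^\pm$ are $C^1$ on $K_{-i}$, the function $\ell_i$ tends to $0$ at the boundary of $K_{-i}$, and every boundary point of $K$ whose normal is not orthogonal to $e_i$ is an end of an $i$-chord.

The $k$-th \emph{canonical coordinate} of $x$ is the value of $u_k$ at $(x_1,\dots,x_k)$, computed in the body $K_{\{1,\dots,k\}}$. (In \cite{BGLR} it is rescaled to $(-1,1)$.) Each ordering of the axes gives such a system. The first $k$ canonical coordinates and the first $k$ ordinary coordinates determine each other.

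Throughout, a \emph{random vector on $K$} has a density $f$ which is positive almost everywhere on $K$ and zero outside. Identities between densities hold almost everywhere, and $c,C$ denote positive constants which may change from line to line.

\begin{definition}
A random vector $X$ on $K$ is \emph{neutral} if $u_i(X)$ is independent of $X_{-i}$ for every $i$. It is \emph{totally neutral} if every subvector $X_S$ is neutral on $K_S$.
\end{definition}

Thus $X$ is totally neutral exactly when its canonical coordinates are independent for every ordering of the axes. Neutrality means that, for each $i$, $f$ is the product of a function of $x_{-i}$ and of $g_i(u_i(x))$, where $g_i$ is the density of $u_i(X)$.

\subsection{Dirichlet distributions on generalized balls}\label{s22}

A \emph{power function} of degree $p$ is a function equal to $c_+t^p$ for $t>0$ and to $c_-|t|^p$ for $t<0$, with $c_\pm>0$. A \emph{weight} is a power function of degree larger than $-1$.

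\begin{definition}\label{defdir}
Let $F\subset\{1,\dots,N\}$, let $\Sigma$ be a positive definite matrix indexed by $F$, and let $\lambda>-1$. For $j\notin F$, let $\omega_j$ be a power function of degree $p_j>1$ and let $w_j$ be a weight of degree $\beta_j$. Set
\begin{equation}\label{Phi}
\Phi(x)=\langle\Sigma^{-1}x_F,x_F\rangle+\sum_{j\notin F}\omega_j(x_j).
\end{equation}
The distribution on the regular body $\{\Phi<1\}$ with density
\begin{equation}\label{dens}
c\,(1-\Phi(x))^\lambda\prod_{j\notin F}w_j(x_j),
\end{equation}
or any translate of it, is called a \emph{Dirichlet distribution} with exponent $\lambda$.
\end{definition}

For $F=\emptyset$, $\omega_j(t)=|t|^p$ and even weights, this is the permutation-stable family of \cite{BGLR}. For $j\in F$ we put $w_j=1$, $\beta_j=0$, $p_j=2$ and $\omega_j(t)=t^2/\Sigma_{jj}$. We always put in $F$ every index for which $w_j$ is constant and $\omega_j$ is a multiple of $t^2$. Finally we set $\alpha_j=(\beta_j+1)/p_j$.

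The function $\Phi_{-i}=\min_{x_i}\Phi$ is obtained by deleting the index $i$ from the data, including from the rows and columns of $\Sigma$. The difference $\Phi-\Phi_{-i}$ equals $\omega_i(x_i)$ if $i\notin F$, and $c(x_i-\mu(x_{-i}))^2$ with $\mu$ linear if $i\in F$. By homogeneity, the conditional law of $u_i(X)$ does not depend on $X_{-i}$, and $X_{-i}$ has the Dirichlet distribution associated with $\Phi_{-i}$ and the exponent $\lambda+\alpha_i$. Hence \emph{Dirichlet distributions are totally neutral}. This is essentially the computation of \cite{BGLR}, and it remains valid if some $p_j$ equal $1$.

By iteration, for the density \eqref{dens}, the variable $X_j$ has the density
\begin{equation}\label{marg}
c\,w_j(t)(1-\omega_j(t))^{\theta_j},\qquad \theta_j=\lambda+\sum_{k\ne j}\alpha_k .
\end{equation}
The law of $\Sigma^{-1/2}X_F$ is rotation invariant, and the density $c(1-t^2)^\theta$ has variance $1/(2\theta+3)$. So
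\begin{equation}\label{cov}
\Sigma=2\Big(\lambda+1+\sum_k\alpha_k\Big)\Cov(X_F).
\end{equation}

\subsection{The characterizations}

\begin{theorem}\label{main}
Let $N\ge4$, let $K\subset\R^N$ be a smooth and strictly convex body, and let $X$ have a density which is positive almost everywhere on $K$ and zero outside. The canonical coordinates of $X$ are independent for every ordering of the axes if, and only if, $X$ has a Dirichlet distribution in the sense of Definition \ref{defdir}. In particular, the uniform distribution on $K$ has this property if, and only if, $K$ is a translate of $\{\Phi<1\}$ with $\Phi$ as in \eqref{Phi}.
\end{theorem}

Recall that a body is \emph{unconditional} if it is invariant under sign changes of the coordinates, and \emph{$1$-symmetric} if it is moreover invariant under their permutations.

\begin{theorem}\label{uncond}
Let $X$ be uniformly distributed on an unconditional convex body $K\subset\R^N$. Its canonical coordinates are independent for every ordering of the axes if, and only if, $K$ is a product, along a partition of the coordinates, of bodies each of which has dimension at most two or has the form
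\[
\Big\{\sum_j|x_j/r_j|^{p_j}<1\Big\},\qquad r_j>0,\quad 1\le p_j<\infty .
\]
\end{theorem}

For a $1$-symmetric body all orderings are equivalent, and all the planar coordinate projections are equal. This gives the following converse of the result of \cite{BGLR}.

\begin{corollary}
Let $N\ge3$. The uniform distribution on a $1$-symmetric convex body $K\subset\R^N$ has independent canonical coordinates if, and only if, $K$ is a dilate of $\mathbb{B}_{N,p}$ for some $1\le p\le\infty$.
\end{corollary}

Some assumption on $K$ is needed in both theorems, since the uniform distribution on the simplex $\{0<x_1<\dots<x_N<1\}$ is totally neutral. The next example shows that Theorem \ref{main} fails for $N=3$. It also appears in the proof.

\begin{example}\label{cubic}
Let $R=M-\sum_{i=1}^3c_ix_i^2$, where $c_i>0$, $M$ is affine in each variable and $\partial_1\partial_2\partial_3M\neq0$. Suppose that $R$ is positive on a regular body $K\subset\R^3$ and vanishes on $\partial K$. One may take $R=1-x_1^2-x_2^2-x_3^2+2\kappa x_1x_2x_3$ with $\kappa>0$ small. (For $\kappa=1$ this is the determinant of a correlation matrix, and the independence below is that of partial correlations \cite{Joe}.) We call \emph{cubic} the distribution on $K$ with density $cR^\lambda$, $\lambda>-1$.

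The density of $(X_1,X_2)$ is then $cQ^{\lambda+1/2}$, where $Q=\max_{x_3}R$ is a polynomial of degree two in each variable which contains the monomial $x_1^2x_2^2$. On every $i$-chord of their respective bodies, $R$ and $Q$ are multiples of $u_i(1-u_i)$. The same holds for the other pairs, so $X$ is totally neutral.

If $\lambda\ge0$, no two-dimensional marginal is Dirichlet. Indeed, the weights would be constant because $Q^{\lambda+1/2}$ is continuous and positive. The exponent would be $\lambda+1/2$, in view of the order of vanishing at the end of a chord. So $Q$ would be proportional to a translate of $1-\Phi$, and $\partial_1\partial_2Q$ would be constant.
\end{example}

We will use the following facts on regular variation \cite[Chapter 1]{BGT}. Let $H$ be positive and nondecreasing near $0^+$, and assume that $H(t\eps)/H(\eps)$ has a positive finite limit as $\eps\to0$, for every $t>1$. Then the limit exists for all $t>0$, locally uniformly, and equals $t^\rho$ for some $\rho\ge0$, called the index. If $\rho>0$ and $H$ is continuous and increasing, its inverse varies regularly with index $1/\rho$.

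\section{Asymptotics for neutral distributions in the plane}\label{s3}

In this section $(X,Y)$ is neutral on the regular body
\[
D=\{x\in I,\ \phi_-(x)<y<\phi_+(x)\}=\{y\in J,\ \psi_-(y)<x<\psi_+(y)\}.
\]
We set $\sigma=\phi_+-\phi_-$, $\tau=\psi_+-\psi_-$, $u=(y-\phi_-)/\sigma$ and $v=(x-\psi_-)/\tau$. Let $g$ and $h$ be the densities of $U=u(X,Y)$ and $V=v(X,Y)$. Neutrality reads
\begin{equation}\label{feq}
f(x,y)=a(x)\,g(u)=b(y)\,h(v),
\end{equation}
where the four functions are locally integrable and almost everywhere positive.

\begin{proposition}\label{plane}
There are $\lambda>-1$, $u_*\in(0,1)$, a weight $w$, and a power function $\omega$ of degree $q>1$ with $\omega(-u_*)=\omega(1-u_*)=1$, such that
\begin{equation}\label{shape}
g(u)=w(u-u_*)\,\big(1-\omega(u-u_*)\big)^\lambda .
\end{equation}
Unless $g$ is proportional to $(u(1-u))^\lambda$, the curve $\{u=u_*\}$ is a horizontal chord. The symmetric statement holds for $h$, with the same $\lambda$.
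\end{proposition}

The proof is built on three lemmas. We put the leftmost point of $\overline D$ at the origin. By smoothness $0\in J$. For small $x>0$ the vertical chord at $x$ is $\{y:\psi_-(y)<x\}$, and $v\le 2x/\tau(0)$ on it.

We will also use the following remark. \emph{If $u$ is constant on a horizontal chord, then this chord is a whole level curve of $u$.} Indeed, $u$ tends to $0$ or $1$ at every boundary point with abscissa in $I$, so the chord projects onto $I$.

\subsection{The tails}

\begin{lemma}\label{tails}
The distribution functions of $U$, $1-U$, $V$ and $1-V$ vary regularly at $0$, with one and the same index $\rho>0$.
\end{lemma}

\begin{proof}
The leftmost, lowest, rightmost and highest points of $\overline D$ are distinct, and they cut $\partial D$ into four open arcs. Consider the arc on which $u=v=0$, and set $G(\eps)=\PP(U<\eps)$, $H(\eps)=\PP(V<\eps)$. When we approach the point of abscissa $x$ of this arc, $v/u$ tends, locally uniformly, to
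\[
\kappa(x)=\frac{\sigma(x)}{\tau(\phi_-(x))\,|\phi_-'(x)|}.
\]
This function is continuous and positive, and it tends to $0$ with $x$. So its range contains an interval $(0,k_0)$.

Let $\Gamma$ be a nontrivial compact subarc, with projections $\Gamma_1,\Gamma_2$ on the axes, and let $m(\Gamma)=\PP(X\in\Gamma_1)/\PP(Y\in\Gamma_2)$. Assume that $k<\kappa<k'$ on $\Gamma$. If $\Gamma_2^-$ and $\Gamma_2^+$ are obtained by slightly shrinking and enlarging $\Gamma_2$, then for small $\eps$
\[
\{Y\in\Gamma_2^-,V<k\eps\}\subset\{X\in\Gamma_1,U<\eps\}\subset\{Y\in\Gamma_2^+,V<k'\eps\}.
\]
By independence,
\begin{equation}\label{sandwich}
\limsup_{\eps\to0}\frac{H(k\eps)}{G(\eps)}\le m(\Gamma)\le\liminf_{\eps\to0}\frac{H(k'\eps)}{G(\eps)} .
\end{equation}
Such a $\Gamma$ exists for all $k<k'$ in $(0,k_0)$. Hence the lower and upper limits of $H(k\eps)/G(\eps)$ are positive and finite on $(0,k_0)$, and they coincide except for countably many $k$. Given $t>1$, we choose $k$ so that neither $k$ nor $tk$ is exceptional, and we see that $H(t\eps)/H(\eps)$ has a positive finite limit. So $H$ varies regularly with an index $\rho\ge0$, and $G\sim cH$. By reflection the same holds on the other three arcs, and the four indices are equal.

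Suppose that $\rho=0$. By \eqref{sandwich}, $m(\Gamma)$ is then constant along each arc. Applying this to the two arcs issued from the origin, we get $\PP(X<x)=c\,\PP(\psi_-(Y)<x)$ for small $x$. But the independence of $Y$ and $V$ gives
\[
\PP(X<x)\le\PP(\psi_-(Y)<x)\,H\big(2x/\tau(0)\big),
\]
which is a contradiction as $x\to0$.
\end{proof}

We set $\lambda=\rho-1$. If $\lambda\ne0$, then $g$ cannot have a positive finite limit at $0$ or at $1$.

\subsection{Blow-up at an extreme point}

For small $x>0$ and $u\in[0,1]$, let
\[
y_x(u)=\phi_-(x)+\sigma(x)u,\qquad k_x(u)=\psi_-(y_x(u))/x .
\]
The function $1-k_x$ is concave, vanishes at $0$ and $1$, and has maximum $1$. So it lies above a tent function of height $1$, and in particular above $\min(u,1-u)$.

\begin{lemma}\label{blow}
There are numbers $C(x)>0$ such that, as $x\to0$,
\[
g_x:=C(x)\,(b\circ y_x)\,(1-k_x)^\lambda\longrightarrow g\qquad\text{in }L^1_{\rm loc}(0,1).
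\]
\end{lemma}

\begin{proof}
Choose $C(x)$ so that $g_x$ and $g$ have the same integral on $[1/3,2/3]$. Fix $0<\delta<\eta<1/3$. We integrate \eqref{feq} at height $y=y_x(u)$, over the abscissas $x'\in[x,(1+\delta)x]$.

The map $u\mapsto u(x',y_x(u))$ is affine from $[0,1]$ into itself. Its slope is $\sigma(x)/\sigma(x')\ge1/(1+\delta)$, by concavity of $\sigma$. So the first expression in \eqref{feq} gives a constant multiple of a function $\bar g$, which is an average of compositions of $g$ with such maps. We have $\|\bar g-g\|_{L^1(0,1)}\to0$ as $\delta\to0$, uniformly in $x$.

With $H(\eps)=\PP(V<\eps)$, the second expression gives
\[
b(y)\tau(y)\Big[H\Big(\frac{x(1+\delta-k_x(u))}{\tau(y)}\Big)-H\Big(\frac{x(1-k_x(u))}{\tau(y)}\Big)\Big].
\]
By Lemma \ref{tails}, as $x\to0$ the bracket is equivalent to $H(x/\tau(0))\,[(1+\delta-k_x)^\rho-(1-k_x)^\rho]$, uniformly on $[\eta,1-\eta]$.

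Thus, on this interval, $\bar g=\gamma\,(1+O_\eta(\delta)+o(1))\,g_x$, where $\gamma$ depends only on $x$ and $\delta$. Integrating over $[1/3,2/3]$ shows that $\gamma$ is close to $1$. It remains to let $x\to0$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{shapelem}
Formula \eqref{shape} holds with $q\ge1$. If $w$ is not constant, then $\{u=u_*\}$ is a horizontal chord.
\end{lemma}

\begin{proof}
Once $u_*$ is chosen, we denote by $\|t\|$ the gauge of the interval $B=(-u_*,1-u_*)$, so that the function $\omega$ in \eqref{shape} is $\|t\|^q$. We distinguish two cases.

\emph{Case 1: $u$ is not constant on the chord $y=0$.} There is a compact rectangle $L\times[-\eta,\eta]\subset D$ on which $\partial_xu$ and $\partial_xv$ do not vanish. By Lusin's theorem, the almost everywhere positive function $a(\cdot)g(u(\cdot,y))/h(v(\cdot,y))$ on $L$ depends continuously on $y$, for the convergence in measure. For almost every $y$ it is the constant $b(y)$. Hence $b$ has a version which is continuous and positive near $0$. (This type of argument is standard for functional equations, see \cite{Jar}.)

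By Lemma \ref{blow}, $g$ is a limit of multiples of $(1-k_x)^\lambda$. If $\lambda=0$, then $g$ is constant and we are done. Let $\lambda\neq0$. Any sequence $x\to0$ has a subsequence along which $k_x$ converges locally uniformly on $(0,1)$ to a convex function $k<1$. We have $\inf k=0$ and $g=c(1-k)^\lambda$. These two properties determine $k$, so $k_x\to k$ as $x\to0$. By Lemma \ref{tails}, $k(0^+)=k(1^-)=1$.

For $0<\theta<1$, let $T_\theta$ be the increasing affine map from $[0,1]$ onto $\{k\le\theta\}$. It is the limit of the maps $y_x^{-1}\circ y_{\theta x}$, which send $[0,1]$ onto $\{k_x\le\theta\}$. Since $k_x\circ y_x^{-1}\circ y_{\theta x}=\theta k_{\theta x}$, we get $k\circ T_\theta=\theta k$, and then $T_\theta T_{\theta'}=T_{\theta\theta'}$. These commuting contractions have a common fixed point $u_*$. We have $k(u_*)=0$, so $u_*\in(0,1)$. Their slope is multiplicative and increasing in $\theta$, hence equal to $\theta^{1/q}$ for some $q>0$. So $k(u)=\|u-u_*\|^q$, and $q\ge1$ by convexity. Here $w$ is constant.

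\emph{Case 2: $u$ equals a constant $u_*$ on the chord $y=0$.} This chord is then the curve $\{u=u_*\}$. We have $y_x(u_*+t)=\sigma(x)t$, and $\psi_-(y)=\Psi(\|y\|)$ near $0$, where $\Psi=\sigma^{-1}$ is convex and $\Psi(0)=0$. For $0<r\le1$, Lemma \ref{blow} with $\sigma(x)=s/r$ gives
\begin{equation}\label{dil}
g(u_*+rt)=\lim_{s\to0}C_r(s)\,b(st)\Big(1-\frac{\Psi(s\|t\|)}{\Psi(s/r)}\Big)^\lambda\quad\text{in measure on }B .
\end{equation}
Set $e(t)=g(u_*+t)^{1/\lambda}$ if $\lambda\ne0$, and $e(t)=g(u_*+t)$ if $\lambda=0$. Let $W$ be the span of the functions $e(r\,\cdot)$ on $B$. For fixed $s$, their approximations given by \eqref{dil} lie in a space of dimension two (one if $\lambda=0$). Linear dependence passes to limits in measure, so $\dim W\le2$, and $\dim W=1$ if $\lambda=0$.

The dilations of ratio $\exp(-z)$, $z\ge0$, form a continuous semigroup on $W$, hence a matrix exponential. By Fubini's theorem, on each half of $B$ the function $e$ agrees almost everywhere with a solution of one and the same linear differential equation of order $\dim W$, with constant real coefficients, in the variable $\log\|t\|$. If $\lambda=0$, this says that $e$ is a power function, as required.

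If $\lambda\ne0$, both solutions vanish at $\|t\|=1$, by Lemma \ref{tails}. As $e>0$, we get
\[
e(t)=c_\pm\|t\|^\beta(1-\|t\|^q)\ \text{ with }q>0,\qquad\text{or}\qquad e(t)=c_\pm\|t\|^\beta\log(1/\|t\|).
\]
By convexity, $0\le\Psi(s\|t\|)/\Psi(2s)\le\Psi(s\|t\|)/\Psi(s)\le\|t\|$. So \eqref{dil} gives $c(1-\|t\|)\le e(t)/e(t/2)\le c$, with the same $c$ on both sides. As $t\to0$, this excludes the logarithm and the values $q<1$. In all cases the degree of $w$ exceeds $-1$ because $g$ is integrable.
\end{proof}

\subsection{The curve of centres}

We need an elementary remark, which we state in any dimension. Let $E_1,\dots,E_N$ be finite dimensional spaces of continuous functions on $\R$, in which only $0$ vanishes on an interval.

\medskip
\noindent(T) \emph{If a measurable function on a convex body agrees almost everywhere with an element of $E_i$ on almost every $i$-chord, for each $i$, then it agrees almost everywhere with an element of $E_1\otimes\dots\otimes E_N$.}
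\medskip

\noindent On a box, this follows by interpolating at generic nodes in one variable after the other. Overlapping boxes give the same element.

\begin{proof}[Proof of Proposition \ref{plane}]
If $\lambda=0$, the value of $q$ is immaterial and Lemma \ref{shapelem} gives the result. Let $\lambda\neq0$, and apply the lemma to $g$ and to $h$. Let $y=\mu(x)$ and $x=\nu(y)$ be the curves $\{u=u_*\}$ and $\{v=v_*\}$. A nonconstant weight occurs only when the corresponding curve is a chord. By homogeneity, we may then divide $f$ by a translated weight in each variable and take the power $1/\lambda$, to obtain a function
\[
R=r_0(x)\big(1-\omega(u-u_*)\big)=s_0(y)\big(1-\tilde\omega(v-v_*)\big).
\]
Here $\omega$ and $\tilde\omega$ have degrees $q\ge1$ and $p\ge1$. The quotient $r_0(x)/s_0(y)$ agrees almost everywhere with a continuous positive function. So we may take $r_0$ and $s_0$ continuous and positive. Then, everywhere on $D$,
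\begin{equation}\label{R2}
R=r_0(x)-r_1(x)\,\omega(y-\mu(x))=s_0(y)-s_1(y)\,\tilde\omega(x-\nu(y)),
\end{equation}
with $r_1=r_0\sigma^{-q}$ and $s_1=s_0\tau^{-p}$.

Suppose that $q=1$. For small $x$ we have $v<v_*$ on the vertical chord, so $R(x,y)/s_0(y)$ is $C^1$ in $y$. Hence $\log s_0$ has a corner at $\mu(x)$, where its derivative jumps by a fixed multiple of $1/\sigma(x)$. This gives uncountably many corners, which is impossible. So $q>1$, and likewise $p>1$.

It remains to show that $\omega$ is a multiple of $t^2$ when $\mu$ is not constant. Take $x_0$ small and $y_0=\mu(x_0)$, so that $x_0\ne\nu(y_0)$. The horizontal chord at $y_0$ is not contained in $\{u=u_*\}$. So it contains three points, with abscissas $x_1,x_2,x_3$ on the same side of $\nu(y_0)$, such that $\mu(x_i)\neq y_0$. The functions $R(x_i,\cdot)$ are $C^\infty$ near $y_0$. The map
\[
(s_0,s_1,\nu)\mapsto\big(s_0-s_1\tilde\omega(x_i-\nu)\big)_{i=1,2,3}
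\]
is a local diffeomorphism there, because a nontrivial combination of $1,t^{p-1},t^p$ has at most two positive zeros. So $s_0,s_1,\nu$ are $C^\infty$ near $y_0$, and so is $R(x_0,\cdot)$. Therefore $\omega$ is $C^\infty$ at $0$, that is, $\omega(t)=ct^q$ with $q$ an even integer. In the same way, if $\nu$ is not constant, then $\tilde\omega(t)=ct^p$ with $p$ even.

Assume that $q\ge4$. By (T), $R\in E\otimes\R_q[y]$, where $\R_q[y]$ denotes the polynomials of degree at most $q$, and where $\dim E=2$ if $\nu$ is constant and $E=\R_p[x]$ otherwise. The polynomials $\partial_yR(x,\cdot)$ are nonzero multiples of $(y-\mu(x))^{q-1}$, so they span a space of dimension $q$. Thus $\dim E\ge q$. It follows that $\nu$ is not constant and that $p\ge q$, since both are even. By symmetry $p=q$.

Now $R$ is a polynomial, and $\mu=m_0/m_1$, $\nu=n_0/n_1$ are nonconstant rational functions, written in lowest terms. The irreducible polynomials $m_1(x)y-m_0(x)$ and $n_1(y)x-n_0(y)$ both involve $y$. They are not proportional, since only the first one vanishes at $(x_0,y_0)$. Their $(q-1)$-th powers divide $\partial_yR$ and $\partial_xR$ respectively, so their $(q-2)$-th powers both divide $\partial_x\partial_yR$. The latter has degree at most $q-1<2(q-2)$ in $y$, hence it is zero. Then $\partial_yR$ does not depend on $x$, and $\mu$ is constant, a contradiction.
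\end{proof}

\section{From the plane to higher dimensions}\label{s4}

\subsection{The form of a neutral density}

\begin{proposition}\label{form}
Let $X$ be neutral on a regular body $K\subset\R^N$, $N\ge2$. After a translation, there are $\lambda>-1$, called the exponent of $X$, and a product of weights $w(x)=\prod_jw_j(x_j)$ with the following properties. If $w_j$ is not constant, the hyperplane $x_j=0$ cuts all the $j$-chords in the same ratio. If $\lambda=0$, then $f=cw$ on $K$. If $\lambda\ne0$, then $f=wR^\lambda$ on $K$, where $R\in E_1\otimes\dots\otimes E_N$ is positive on $K$ and zero on $\partial K$, and for each $i$
\begin{equation}\label{AB}
R(x)=A_i(x_{-i})-B_i(x_{-i})\,\omega_i\big(x_i-\mu_i(x_{-i})\big),\qquad x_{-i}\in K_{-i},\ x_i\in\R .
\end{equation}
Here $B_i\in\bigotimes_{j\ne i}E_j$ is positive on $\overline{K_{-i}}$, and each index $i$ is of one of two kinds:
\begin{itemize}
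\item \emph{free}: $w_i$ is constant, $\omega_i(t)=t^2$ and $E_i=\R_2[t]$;
\item \emph{pinned}: $\mu_i=0$, $\omega_i$ is a power function of degree $p_i>1$ and $E_i={\rm span}(1,\omega_i)$.
\end{itemize}
\end{proposition}

\begin{proof}
For $i\ne j$ and almost every $x_{-ij}$, the conditional law of $(X_i,X_j)$ is neutral on a regular planar section, with the same densities $g_i,g_j$. So every $g_i$ has the form \eqref{shape}, with a common $\lambda$. Call $i$ free if $g_i$ is proportional to $(u(1-u))^\lambda$, and pinned otherwise. In the second case $g_i$ determines the point $u_i^*$. It is its only singular point in $(0,1)$ if the weight is not constant, and its only extremum otherwise. By Proposition \ref{plane}, the continuous function $\mu_i=\phi_i^-+u_i^*\ell_i$ is then constant on almost every $j$-chord of $K_{-i}$, for each $j$. So it is constant, and we translate it to $0$. For a free index, $\mu_i$ is the midpoint of the chord.

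If $\lambda=0$, then $f/w$ is constant on almost every chord, hence constant by (T). If $\lambda\neq0$, (T) shows that $R=(f/w)^{1/\lambda}$ belongs to $E_1\otimes\dots\otimes E_N$, and thus extends to a $C^1$ function on $\R^N$. By continuity, on every $i$-chord it is a nonnegative multiple of the factor $1-\omega(u_i-u_i^*)$ of $g_i$. If $R$ vanished at a point of $K$, it would vanish on the $N$ chords through this point, and step by step on $K$. So $R>0$ on $K$. Every boundary point is an end of some $j$-chord, and there $R=0$ and $\partial_jR\neq0$. It follows that $\{R=0\}$ coincides with $\partial K$ in a neighbourhood of $\partial K$.

We now have \eqref{AB}, with $A_i=cB_i\ell_i^{p_i}$ (and $p_i=2$ for a free index). The function $-B_i$ is a coefficient of $R$, and $B_i>0$ on $K_{-i}$. If $B_i$ vanished at $z\in\partial K_{-i}$, then $R$ would vanish on the whole line $x_{-i}=z$, because $\mu_i$ and $\ell_i$ are bounded. This line touches $\partial K$, which would then contain a segment.
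\end{proof}

The weights are unique in the following sense. Consider two products of translated weights, whose nonconstant factors are centred inside the intervals $K_{\{j\}}$. If their quotient agrees almost everywhere with a continuous positive function on $K$, then it is constant, since the centres, the degrees and the ratios $c_+/c_-$ must agree. This has a consequence which we will apply to marginals. Suppose that a neutral density on a regular body of dimension at least two is such a product times a continuous positive function $\varphi$. Then, on every $j$-chord,
\begin{equation}\label{chordform}
\varphi=c\,P^{\tilde\lambda},\qquad P=1-\omega(x_j-m),
\end{equation}
where $\tilde\lambda$ is the exponent of this density, $\omega$ is a power function, and $P$ vanishes at both ends of the chord.

\subsection{Nonzero exponents}

\begin{proposition}\label{nonzero}
Let $X$ be totally neutral on a regular body $K\subset\R^N$, $N\ge3$, with exponent $\lambda\ne0$. Then $X$ is Dirichlet, or else $N=3$ and $X$ is cubic.
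\end{proposition}

\begin{proof}
\emph{Step 1: each $B_i$ is constant.} Fix $i$, write $A,B$ for $A_i,B_i$, and set $\alpha=(\beta_i+1)/p_i$, where $\beta_i$ is the degree of $w_i$. By \eqref{AB}, the density of $X_{-i}$ is $cA^{\lambda+\alpha}B^{-\alpha}\prod_{j\ne i}w_j$. So on a $j$-chord of $K_{-i}$, \eqref{chordform} gives
\begin{equation}\label{rat}
A^{\lambda+\alpha}B^{-\alpha}=cP^{\tilde\lambda}.
\end{equation}
If $j$ is free, set $s=x_j$ and $d=2$. If $j$ is pinned, the chord is a sublevel set of $\omega_j$, and we set $s=\omega_j(x_j)$ and $d=1$. Then $B$ is a polynomial in $s$ of degree at most $d$. If $i$ is pinned, so is $A$. If $i$ is free, $AB$ is a discriminant, hence a polynomial of degree at most $2d$. In both cases $A$ vanishes at the $d$ values of $s$ given by the ends of the chord.

If $\tilde\lambda=0$ we replace $P$ by $1$. Otherwise \eqref{rat} shows that $P$ is an analytic function of $s$ on the chord (in particular $m=0$ if $j$ is pinned). Therefore $P=1-c(s-s_0)^n$ for some integer $n\geq 1$, where $s_0$ corresponds to a point of the chord. All the complex zeros of $P$ are at the same distance from $s_0$ as the ends of the chord. Now $B$ has bounded coefficients and is bounded below on $\overline{K_{-i}}$. So, if the chord is short enough, $P$ and $B$ have no common complex zero.

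Take such a chord, and suppose that $B$ has a complex zero $s_*$, of multiplicity $n_*\in\{1,2\}$. It is not an end of the chord. The logarithmic derivative of \eqref{rat} is an identity between rational functions, and the residues at $s_*$ give
\[
(\lambda+\alpha)\ord_{s_*}A=\alpha n_* .
\]
If $i$ is pinned, then $\ord_{s_*}A=0$, which is impossible. If $i$ is free, then $\alpha=1/2$, and $0\le\ord_{s_*}(AB)\le d\le2$. So
\[
(2\lambda+1)\ord_{s_*}A=n_*,\qquad -n_*\le\ord_{s_*}A\le2-n_* .
\]
A negative order gives $\lambda\le-1$. A positive order must equal $n_*=1$, and gives $\lambda=0$. Both are excluded, so $B$ is constant on short $j$-chords. These chords fill a nonempty open set, since $K_{-i}$ is strictly convex of dimension at least two. As $B\in\bigotimes_{k\ne i}E_k$, it does not depend on $x_j$. This holds for every $j\neq i$.

Let $F$ be the set of free indices. After rescaling the $\omega_j$, we have obtained
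\[
R=M(x_F)-\sum_{i\in F}c_ix_i^2-\sum_{j\notin F}\omega_j(x_j),
\]
where $c_i>0$ and $M$ is affine in each variable.

\emph{Step 2: if $N\ge4$, then $M$ has degree at most two.} Suppose that $\partial_i\partial_j\partial_kM\not\equiv0$, for distinct $i,j,k\in F$. For $x_{-ij}\in K_{-ij}$, $R$ is a quadratic polynomial in $(x_i,x_j)$, positive on a bounded section and zero on its boundary. So this section is an ellipse, and the determinant $\Delta=c_ic_j-(\partial_i\partial_jM)^2/4$ is positive. Let now $A$ be the maximum of $R$ on the section. The density of $X_{-ij}$ is $cwA^{\lambda+1}\Delta^{-1/2}$. As in Step 1, on a $k$-chord of $K_{-ij}$ we have
\[
A^{\lambda+1}\Delta^{-1/2}=cP^{\tilde\lambda},
\]
where $P$ is a polynomial in $x_k$ with no real zero other than the ends of the chord. Moreover $A$ tends to $0$ at both ends, and Cramer's formula shows that $A\Delta$ is a polynomial of degree at most four in $x_k$.

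On a generic chord, $\Delta$ has two simple real zeros as a polynomial in $x_k$. Their distance $4\sqrt{c_ic_j}/|\partial_i\partial_j\partial_kM|$ is bounded below, and we choose a generic chord shorter than this bound. The rational function $A$ vanishes at each zero of $\Delta$. This is clear at an end of the chord, and elsewhere the residues give $(\lambda+1)\ord A=1/2$. So $A\Delta$ has two zeros of multiplicity at least two. It also vanishes at an end of the chord which is not a zero of $\Delta$. This makes five zeros, a contradiction.

\emph{Step 3.} If $M$ has degree at least three, then $N=3$ and $X$ is cubic. Otherwise, consider the quadratic part of $M-\sum c_ix_i^2$. It is negative semidefinite, because $R$ has a maximum on $K$. It is definite, because $R$ cannot be constant on a line through this maximum. After a translation of $x_F$ we get $R=c(1-\Phi)$, with $\Phi$ as in \eqref{Phi}. Finally $K$ is a connected component of $\{R>0\}$, so $K=\{\Phi<1\}$.
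\end{proof}

\subsection{Exponent zero: recovering the body from its marginals}

Let now $f=cw\mathbf 1_K$, as in Proposition \ref{form} with $\lambda=0$. This includes the uniform distribution on any regular body. The density of $X_{-i}$ is
\begin{equation}\label{xray}
c\,\ell_i^{\beta_i+1}\prod_{j\ne i}w_j .
\end{equation}
So the marginals give the chord lengths only up to constant factors. This is a real loss in the plane, where a disc and a tilted ellipse inscribed in the same square have the same marginals. The following lemma fixes the factors in higher dimension.

\begin{lemma}\label{chord}
Let $N\ge3$, and let $K,K'\subset\R^N$ be regular bodies with $K_{-i}=K'_{-i}$ for every $i$. Then some $N$-chord of $K$ contains the $N$-chord of $K'$ lying on the same line. In particular, if the chord lengths $\ell_N$ and $\ell_N'$ are proportional, they are equal.
\end{lemma}

\begin{proof}
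For $t\in\R$, let $z^+(t)\in\partial K$ be the point with outer normal $te_1+e_N$. It is the upper end of an $N$-chord, and we call $z^-(t)$ the lower end. As $t\to\pm\infty$, $z^+(t)$ tends to the point with normal $\pm e_1$. By strict convexity $z^-(t)$ tends to the same point, so its unit normal tends to $\pm e_1$. Hence, for some $t$, the normal at $z^-(t)$ is orthogonal to $e_1$. The normal at $z^+(t)$ is orthogonal to $e_2$.

The support functions of $K$ and $K'$ agree on the vectors having a zero coordinate. So the supporting half-spaces of $K$ at $z^+(t)$ and $z^-(t)$ contain $K'$, which proves the first claim. The second one follows by exchanging $K$ and $K'$.
\end{proof}

\begin{proposition}\label{recon}
Let $X$ be neutral with exponent $0$ on a regular body $K\subset\R^N$, $N\ge3$. If every $X_{-i}$ is Dirichlet, then $X$ is Dirichlet.
\end{proposition}

\begin{proof}
\emph{Step 1: a candidate.} By \eqref{xray} and the uniqueness of the weights, the weights of $X_{-i}$ are the $w_j$. Its exponent $\lambda_i$ is positive, since $\ell_i$ tends to $0$ at the boundary. So the exponents $\theta_j$ in \eqref{marg} are positive, and the law of $X_j$ determines $\theta_j$, the function $\omega_j$ and its centre. Thus the centres, the $\omega_j$, the $\alpha_j$ and membership in $F$ do not depend on the subvector $X_{-i}$ in which they are read. We translate the centres to $0$, which does not affect $w$.

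Computing $\theta_j$ from $X_{-i}$ and from $X_{-i'}$, with $j\notin\{i,i'\}$, we find $\lambda_i+\alpha_{i'}=\lambda_{i'}+\alpha_i$. So $\lambda_i=\lambda_*+\alpha_i$ for some real $\lambda_*$. By \eqref{cov}, the matrices attached to the $X_{-i}$ are principal submatrices of the positive definite matrix
\[
\Sigma=2\Big(\lambda_*+1+\sum_k\alpha_k\Big)\Cov(X_F).
\]
Define $\Phi$ by \eqref{Phi} and let $K'=\{\Phi<1\}$. Then $K_{-i}=K'_{-i}$ for all $i$, and
\begin{equation}\label{lengths}
\ell_i^{\beta_i+1}=c\,(1-\Phi_{-i})^{\lambda_*+\alpha_i},\qquad(\ell_i')^{\beta_i+1}=c'\,(1-\Phi_{-i})^{\alpha_i}.
\end{equation}

\emph{Step 2: $\lambda_*=0$.} Let $z$ be the point of $\overline K$ where $x_1$ is minimal, and let $L_\eps$ be the section of $K$ by $x_1=z_1+\eps$. The planar projections $K_{\{1,j\}}=K'_{\{1,j\}}$ are known. They show that $z_j=0$ for $j\notin F$, $j\ne1$, and that $L_\eps$ is contained in the box $\{|x_j-z_j|\le C\eps^{1/p_j},\ j\ne1\}$.

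In the other direction, $y_0=z_{-1}$ lies in $K_{-1}$ and $\nabla\phi_1^-(y_0)=0$. The concave function $\phi_1^+=\phi_1^-+\ell_1$ lies below its tangent plane at $y_0$. So, for $y$ near $y_0$,
\[
\phi_1^-(y)-z_1\le\ell_1(y_0)+\langle\nabla\ell_1(y_0),y-y_0\rangle-\ell_1(y)\le C\sum_{j\ne1}|y_j-z_j|^{p_j},
\]
where the last inequality comes from \eqref{lengths}. Hence, for small $\eps$, $L_\eps$ contains a box $\{|x_j-z_j|\le c\eps^{1/p_j},\ j\neq1\}$.

Integrating $w$ over these two boxes, we see that the density of $X_1$ at $z_1+\eps$ is of order $\eps^{\alpha_2+\dots+\alpha_N}$. By \eqref{marg}, it is of order $\eps^{\lambda_*+\alpha_2+\dots+\alpha_N}$. So $\lambda_*=0$.

\emph{Step 3: $K=K'$.} Write $f=Z^{-1}w\mathbf 1_K$, and let $X'$ have the Dirichlet density $(Z')^{-1}w\mathbf 1_{K'}$. By Step 2, $X_{-i}$ and $X'_{-i}$ have the same law for every $i$, and $\ell_N=\ell_N'$ by Lemma \ref{chord}. If $w_N$ is not constant, the hyperplane $x_N=0$ cuts the $N$-chords of both bodies in the ratio in which $0$ cuts $K_{\{N\}}=K'_{\{N\}}$. So in all cases $w$ has the same integral over corresponding $N$-chords, and $Z=Z'$.

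We conclude with the uniqueness argument for additive sets of Fishburn, Lagarias, Reeds and Shepp \cite{FLRS}. The function $1-\Phi$ is a sum of functions of at most two variables, so it has the same expectation under both laws:
\[
\int(1-\Phi)(\mathbf 1_{K'}-\mathbf 1_K)\,w\,dx=0 .
\]
The integrand is nonnegative, and it is positive almost everywhere on the symmetric difference of $K$ and $K'$. So $K=K'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We saw in Section \ref{s22} that Dirichlet distributions are totally neutral. Conversely, let $X$ be totally neutral. If its exponent is not zero, Proposition \ref{nonzero} applies. Suppose that it is zero. By \eqref{xray} and the uniqueness of the weights, each $X_{-i}$ has a positive exponent. By Proposition \ref{nonzero} it is Dirichlet or cubic. In view of Proposition \ref{recon}, it remains to exclude the case where $N=4$ and, say, $X_{-4}$ is cubic.

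In this case each $X_{-i}$ shares a two-dimensional marginal with $X_{-4}$. By Example \ref{cubic} none of them is Dirichlet, so all four are cubic. Hence $X$ is uniform and $\ell_i=R_i^{\lambda_i}$, where each $R_i$ is a polynomial of degree three as in Example \ref{cubic}. When one of its variables is fixed, $R_i$ becomes a quadratic polynomial. So the uniform distribution on a section $K\cap\{x_j=t\}$ has two-dimensional marginals which are Dirichlet distributions on ellipses. By Proposition \ref{recon} in dimension three, every such section is an ellipsoid.

It follows that $\lambda_i=1/2$ for all $i$. It also follows that the midpoint $\mu(x_1,x_2,x_3)$ of the $4$-chords is affine when any one variable is fixed, hence affine. The polynomial $R=R_4-4(x_4-\mu)^2$ is positive on $K$ and zero on $\partial K$. It has degree two in $x_3$, with a constant leading coefficient. So $\ell_3^2$ is proportional to its discriminant in $x_3$, which contains the monomial $x_1^2x_2^2$. But $\ell_3^2=R_3$ has degree three. This contradiction ends the proof.
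\end{proof}

\section{The $\ell_p$ balls revisited}\label{s5}

For the uniform distribution on an unconditional body, the blow-up can be performed directly on the boundary, and no regularity is needed.

\begin{proof}[Proof of Theorem \ref{uncond}]
The uniform distribution on a body of dimension at most two is always totally neutral. The other factors in the statement are covered by Section \ref{s22}. The canonical coordinates of a product are those of its factors, so the condition is sufficient.

Conversely, let $X$ be totally neutral, with $N\ge3$. We rescale the axes so that $K_{\{i\}}=(-1,1)$. The coordinate projections of $K$ coincide with its central sections. For $i\ne j$ and $0\le t<1$, let
\[
\phi_{ij}(t)=\sup\{x_j:x\in K,\ x_i=t\}.
\]
This function is positive, concave and nonincreasing, and $\phi_{ij}(0)=1$. The density of $X_{-j}$ is proportional to the continuous function $\ell_j$. Its neutrality in the direction $e_i$ therefore gives the following property.

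\medskip
\noindent(S) \emph{Every nonempty section of $K$ parallel to the plane $(e_i,e_j)$ is the image of $K_{\{i,j\}}$ under a diagonal linear map.}
\medskip

Under (S), the planar bodies $K_{\{i,j\}}$ determine $K$. Indeed, the section $x_1=t$ has half-widths $\phi_{1j}(|t|)$. After rescaling, it satisfies (S) with the same planar bodies, and we conclude by induction on $N$. So it is enough to show that $K$ has the same planar projections as one of the products of the statement.

Take three distinct indices, which we call $1,2,3$. Using (S) in two ways to compute the height of $K_{\{1,2,3\}}$ above $(x,y)\in K_{\{1,2\}}$, with $x,y\ge0$, we get
\begin{equation}\label{E}
\phi_{13}(x)\,\phi_{23}\Big(\frac{y}{\phi_{12}(x)}\Big)=\phi_{23}(y)\,\phi_{13}\Big(\frac{x}{\phi_{21}(y)}\Big).
\end{equation}
Write $i\sim j$ if $K_{\{i,j\}}$ is not the square, that is, if $\phi_{ij}\not\equiv1$. Assume that $1\sim2$ and $1\sim3$.

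First, $2\sim3$. Otherwise we choose $y$ with $r=\phi_{21}(y)<1$, and \eqref{E} gives $\phi_{13}(rt)=\phi_{13}(t)$ for all $t\in[0,1)$, so that $\phi_{13}\equiv1$.

Second, $\phi_{12}<1$ on $(0,1)$. Otherwise $\{\phi_{12}=1\}=[0,x_0]$ with $0<x_0<1$, and $\phi_{21}(y)\to x_0$ as $y\to1$. Then \eqref{E} with $x=x_0$ shows that $\phi_{13}$ is constant on $[x_0,1)$. By concavity we get again $\phi_{13}\equiv1$.

The first point shows that $\sim$ splits the indices into classes. There is nothing to prove for classes with one or two elements. In a larger class, the second point shows that $\phi_{ij}$ and $\phi_{ji}$ extend to mutually inverse decreasing homeomorphisms of $[0,1]$. Let $1,2,3$ belong to such a class, and set
\[
G=-\log\phi_{23},\qquad H=-\log\phi_{13},\qquad T=-\log\phi_{21}.
\]
These functions are convex, increasing, and zero at $0$. Given $t>1$, choose $x$ with $\phi_{12}(x)=1/t$. Then \eqref{E} reads $G(ty)-G(y)=H(x\exp T(y))-H(x)$, whence
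\[
\lim_{y\to0}\frac{G(ty)-G(y)}{T(y)}=xH'_+(x)=:k(t)\in(0,\infty).
\]
Evaluating $G(t^2y)-G(ty)$ in two ways, we find that $T(ty)/T(y)$ tends to $(k(t^2)-k(t))/k(t)$. This limit is at least $t$, by convexity. So $T$, and with it $1-\phi_{21}$, varies regularly at $0$ with a finite index $p_{21}\ge1$. In the same way, every $1-\phi_{ij}$ in the class has an index $p_{ij}\ge1$. By inversion, $\eps\mapsto\phi_{13}(1-\eps)$ varies regularly with index $1/p_{31}$.

Finally, fix $u\in(0,1)$ and take $x=\phi_{21}(s)$, $y=us$ in \eqref{E}. As $s\to0$,
\[
\phi_{23}(u)=\phi_{23}(us)\,\frac{\phi_{13}\big(\phi_{21}(s)/\phi_{21}(us)\big)}{\phi_{13}(\phi_{21}(s))}\longrightarrow(1-u^{p_{21}})^{1/p_{31}} .
\]
In particular $p_{23}=p_{21}$. So $p_{ij}=p_i$ does not depend on $j$, and $K_{\{i,j\}}=\{|x_i|^{p_i}+|x_j|^{p_j}<1\}$ within the class. These are the planar projections of $\{\sum_j|x_j|^{p_j}<1\}$, as required.
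\end{proof}

\end{document}
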